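\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Ent}{\mathbf{H}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\topc}{\mathrm{top}}
\newcommand{\Sweep}{\mathsf{Sweep}}
\newcommand{\bits}{\{0,1\}}

\title{A Faster Quantum Algorithm for the Optimal Variable Ordering\\ of Binary Decision Diagrams, without QRAM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The size of an ordered binary decision diagram (OBDD) depends heavily on the order in which it reads its variables. From the truth table of a Boolean function of $n$ variables, the dynamic program of Friedman and Supowit finds a best order in $O^*(3^n)$ time. Tani gave a quantum algorithm that takes $O^*(2.77286^n)$ time and space and relies on quantum random access memory (QRAM). We give a quantum algorithm for the same problem that takes $O(2.61^n)$ time and $O^*(2^n)$ space, has exponentially small error probability, and uses no QRAM. It repeatedly eliminates a random sixth of the variables, runs a restricted dynamic program to account for their positions, and amplifies the probability that an optimal order survives. The same bounds hold for zero-suppressed BDDs. As a by-product, we lower the upper bound on the bounded-error quantum query complexity of the Hypercube Path problem from $1.784^{n+o(n)}$ to $O(1.76^n)$.
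\end{abstract}

\section{Introduction}
\subsection{Background}
\paragraph{Ordered binary decision diagrams.}
An ordered binary decision diagram (OBDD) is a branching program whose paths all read the variables in one fixed order, each at most once. For a given order, every Boolean function has a unique reduced OBDD, and Boolean operations can be carried out directly on these diagrams~\cite{Bry86}. This has made OBDDs a standard tool in circuit design and verification~\cite{Weg00}. Two orders can, however, give diagrams of exponentially different sizes, and improving the order of a given OBDD is NP-hard~\cite{BW96}.

We consider the exact optimization problem for a function of $n$ variables given by its truth table. Friedman and Supowit~\cite{FS90} solved it in $O^*(3^n)$ time, where $O^*$ suppresses polynomial factors. Their dynamic program has one state for each set $S$ of variables and spends about $2^{|S|}$ steps on that state.

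\paragraph{Quantum speedups of dynamic programming.}
Ambainis et al.~\cite{ABI19} showed how to accelerate dynamic programs over subsets. They precompute the outer layers of the subset lattice and use quantum search to guess the sets at which an optimal chain crosses some inner layers. Tani~\cite{Tan25} developed this approach for OBDDs and obtained an algorithm with time and space $O^*(2.77286^n)$ in the quantum random access memory (QRAM) model. To our knowledge, this is the best previous time bound. The variant without QRAM described in that paper has base about $2.986$. Tani asked whether the time or the space can be reduced, and in particular whether their product can be made smaller than $O^*(7.68875^n)$.

\subsection{Our Results}
We reduce both the time and the space, and we remove the QRAM assumption. Below, time counts elementary gates and classical steps, and space counts qubits and classical bits.

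\begin{theorem}\label{th:main}
Given the truth table of $f\colon\bits^n\to\bits$, a quantum algorithm without QRAM can output a variable ordering and the reduced OBDD of $f$ for that ordering in $O(2.61^n)$ time and $O^*(2^n)$ space. The output always represents $f$. With probability at least $1-2^{-n^2}$, its size is minimum over all orderings.
\end{theorem}

The space is within a polynomial factor in $n$ of the input length, and the time--space product is $O^*(5.22^n)$. The improvement is asymptotic; the factors hidden in the bounds are large.

As observed in~\cite{Tan25}, other input formats can be handled by first writing down the truth table.

\begin{corollary}
The conclusion of Theorem~\ref{th:main} also holds if $f$ is given by any representation that can be evaluated on an assignment in time polynomial in $n$.
\end{corollary}

The theorem extends to zero-suppressed BDDs (Remark~\ref{rem:zdd}). The method also applies to the \emph{Hypercube Path} problem of~\cite{ABI19}. There one has query access to the edges of a subgraph of the directed $n$-dimensional hypercube, and must decide whether it contains a path from $\emptyset$ to $\{1,\dots,n\}$. The best previous bound that we know of is $1.784^{n+o(n)}$, due to Dallant~\cite{Dal26}.

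\begin{theorem}\label{th:cube}
The bounded-error quantum query complexity of Hypercube Path is $O(1.76^n)$.
\end{theorem}

\subsection{Technical Outline}
An ordering corresponds to the chain of its prefix sets. The dynamic program works from long prefixes, which describe the bottom of the OBDD, to short ones. The sets of size at least about $0.89n$ are few enough that we can process all of them.

To continue, we pick a random set $A$ containing five sixths of the variables, and aim to pass to a smaller problem on $A$. We could do so at once if all variables outside $A$ were in the last $0.11n$ positions of an optimal ordering. That event is rather unlikely, so we ask for less. The first $0.74n$ or so positions must hold variables of $A$, but between there and position $0.89n$ the other variables may appear with gradually increasing density. The prefix sets of such orderings form a small family, and we run the dynamic program on that family only.

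The result is a partial solution for each of many subsets of $A$. We do not guess which of them is the right one. Instead, we pass their costs to the recursive call as a table of \emph{exit costs}. The problem with exit costs is closed under this reduction, so the reduction can be repeated. Each level is wrapped in amplitude amplification. Up to polynomial factors, the time satisfies
\[
T(m)\le 2^{1.383m}+2^{\eta m}\bigl(2^{\sigma m}+T(5m/6)\bigr),
\qquad \eta=\frac{1.3792}{6},\quad \sigma=\frac{6.923}{6}.
\]
A constant number of levels gives the exponent $\eta+\sigma=1.3837<\log_2 2.61$.

QRAM is unnecessary because we can rename the variables so that $A$ is always the same set. After that, every memory access is known in advance. The space bound comes from visiting the sets in depth-first order, so that only one table of each size is stored at a time.

\subsection{Related Work}
We use the table folding of Friedman and Supowit~\cite{FS90}. From Ambainis et al.~\cite{ABI19} and Tani~\cite{Tan25} we take the combination of preprocessing with nested quantum search. Improving an OBDD algorithm by repeatedly substituting it into itself is also from~\cite{Tan25}. Both of those papers cut the chain at exactly guessed prefix sets.

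Restricting a dynamic program to a small family that contains many chains goes back to the space--time tradeoffs of Koivisto and Parviainen~\cite{KP10}. Much better families were found by Ameli, Nederlof and Wang~\cite{ANW26} and by Dallant and Kozma~\cite{DK26}. Andoni et al.~\cite{ADKY26} essentially determined the best space--time product in that framework. Dallant~\cite{Dal26} obtained his Hypercube Path bound by one quantum search over such families.

The closest work in technique is Miyamoto's quantum algorithm for the traveling salesman problem~\cite{Miy26}. It combines preprocessing with amplitude amplification over a random two-coloring, and uses a family defined by the numbers of elements of each color. Our families have the same form. Like Miyamoto, we analyze them by following a polygonal path of color counts and bounding a concave function by tangents. In that algorithm the coloring is drawn at a single level. Our contribution is to use the restricted dynamic program to eliminate one color completely, which leaves an instance of the same problem and allows a fresh coloring at every level. We also show that, for OBDDs, this recursion can be implemented by circuits on $O^*(2^n)$ qubits.

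Tan~\cite{Tan27} recently gave subexponential classical algorithms for several vertex-ordering problems on graphs. Those problems have inputs of polynomial size, whereas a truth table has $2^n$ unrestricted bits.

\subsection{Organization}
Section~\ref{sec:prelim} fixes notation and recalls table folding and amplitude amplification. Section~\ref{sec:elim} introduces exit costs and analyzes one elimination step. Section~\ref{sec:comp} composes these steps and proves Theorem~\ref{th:main}, and Section~\ref{sec:concl} lists open questions. Appendix~\ref{app:num} verifies the numerical parameters, and Appendix~\ref{app:cube} proves Theorem~\ref{th:cube}.

\section{Preliminaries}\label{sec:prelim}
\subsection{Basic Terminology}
Write $[m]=\{1,\dots,m\}$. Logarithms have base $2$, and $\Ent$ is the binary entropy function. We use the standard estimates
\begin{equation}\label{eq:binom}
\frac{2^{m\Ent(k/m)}}{m+1}\le\binom mk\le 2^{m\Ent(k/m)}.
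\end{equation}
Define
\[
\psi(p)=\Ent(p)+p,\qquad E(u,v)=(u+v)\,\Ent\Bigl(\frac{u}{u+v}\Bigr).
\]
Then $\binom mk2^k\le 2^{m\psi(k/m)}$. The function $\psi$ is concave, with derivative $\psi'(p)=\log(2(1-p)/p)$, so it is decreasing on $[2/3,1]$.

An \emph{ordering} is a permutation $\pi=(\pi[1],\dots,\pi[m])$ of $[m]$. Its \emph{prefix sets} are $P_k(\pi)=\{\pi[1],\dots,\pi[k]\}$ for $0\le k\le m$. The variable $x_{\pi[1]}$ is read first; this is the reverse of the convention in~\cite{FS90,Tan25}.

A \emph{word} is a non-negative integer with $\ell$ bits, where $\ell$ exceeds the current number $m$ of variables. In statements about subproblems, $O^*$ hides a polynomial in $\ell$. In the final algorithm, $\ell=n+O(1)$.

\subsection{Ordered Binary Decision Diagrams}
An OBDD with ordering $\pi$ is a rooted directed acyclic graph whose terminal nodes are labeled with function values. Every other node is labeled with a variable and has a $0$-edge and a $1$-edge. Along each path, the variables occur at most once and in the order $\pi$. An assignment selects a path from the root, and the function value is the label at its end. The \emph{size} is the number of non-terminal nodes. The \emph{reduced} OBDD is the unique smallest one for the given function and ordering.

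Let $f$ map $\bits^m$ to words. For $S\subseteq[m]$ and $a\in\bits^S$, let $f|_a$ be the function of the remaining variables obtained by fixing the variables in $S$ to $a$. For $i\in S$, define
\[
w_f(S,i)=\bigl|\{\,f|_a : a\in\bits^{S\setminus\{i\}},\ f|_a\text{ depends on }x_i\,\}\bigr|.
\]
We need only the following standard fact.

\begin{lemma}[\cite{FS90}; see also {\cite[Chapter 3]{Weg00}}]\label{lem:width}
In the reduced OBDD of a Boolean function $f$ with ordering $\pi$, the nodes labeled $x_{\pi[k]}$ correspond bijectively to the subfunctions counted by $w_f(P_k(\pi),\pi[k])$. Hence its size is $\sum_{k}w_f(P_k(\pi),\pi[k])$.
\end{lemma}

\subsection{The Tables of Friedman and Supowit}
An \emph{$S$-table} of $f$ is a map $g$ from $\bits^S$ to words such that
\[
g(a)=g(a')\iff f|_a=f|_{a'}.
\]
In particular, $f$ is an $[m]$-table of itself. A table is again a word-valued function, and it retains all the information needed about its own variables.

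\begin{lemma}\label{lem:table}
If $g$ is an $A$-table of $f$ and $i\in S\subseteq A$, then $w_g(S,i)=w_f(S,i)$.
\end{lemma}
\begin{proof}
Let $R\subseteq A$ and $a,a'\in\bits^R$. We have $g|_a=g|_{a'}$ exactly when $f|_{(a,c)}=f|_{(a',c)}$ for all $c\in\bits^{A\setminus R}$, that is, exactly when $f|_a=f|_{a'}$. For $R=S\setminus\{i\}$, this says that the same assignments give equal subfunctions of $g$ and of $f$. For $R=S$, it implies that the same assignments to $S\setminus\{i\}$ give subfunctions that depend on $x_i$.
\end{proof}

The basic operation of~\cite{FS90}, called \emph{folding} in~\cite{Tan25}, removes one variable from a table. We implement it without data-dependent memory access.

\begin{lemma}[Folding]\label{lem:fold}
For fixed $S$ and $i\in S$, there is a reversible circuit with $O^*(2^{|S|})$ gates and bits that reads an $S$-table of $f$ and XORs an $(S\setminus\{i\})$-table of $f$ and the number $w_f(S,i)$ into output registers. It restores its work bits to zero.
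\end{lemma}
\begin{proof}
Let $g$ be the given table. For $a\in\bits^{S\setminus\{i\}}$, consider the pair $(g(a,0),g(a,1))$, where the last argument is the value of $x_i$. Two assignments give the same subfunction of $f$ exactly when their pairs agree. The subfunction depends on $x_i$ exactly when the two entries of its pair differ.

Sort the records $(g(a,0),g(a,1),a)$ with Batcher's network~\cite{Bat68}, which sorts $K$ records using $O(K\log^2K)$ comparators. In one scan, number the distinct pairs and count those with unequal entries. Sort the records back by $a$. The assigned numbers form the new table. This is a Boolean circuit of size $O^*(2^{|S|})$. Computing, copying the result and uncomputing makes it reversible~\cite{Ben73}.
\end{proof}

\subsection{Quantum Computation}
Our circuits consist of Hadamard, NOT, CNOT and Toffoli gates. A circuit receives a classical input as a basis state, with all other qubits zero, and \emph{accepts} if a designated qubit is measured as $1$ at the end. There are no memory-access gates. All constructions are uniform: a classical algorithm lists the gates in order, with polynomial overhead in time and space.

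We use the following form of amplitude amplification~\cite{BBHT98,BHMT02}. It needs no intermediate measurement and can therefore be nested.

\begin{lemma}\label{lem:aa}
Let $U$ be a circuit with $G$ gates on $Q$ qubits that accepts input $z$ with probability $p(z)$, and let $0<\varepsilon\le1$. There is a circuit with $O\bigl((G+Q+\log\frac1\varepsilon)/\sqrt\varepsilon\bigr)$ gates on $O(Q+\log\frac1\varepsilon)$ qubits that never accepts if $p(z)=0$, and accepts with probability at least $1/4$ if $p(z)\ge\varepsilon$.
\end{lemma}
\begin{proof}
Modify $U$ so that it works on a copy of $z$ and accepts only if an additional fair coin shows $1$. Write the new acceptance probability as $p(z)/2=\sin^2\varphi$ with $0\le\varphi\le\pi/4$. Then $\sin2\varphi\ge\sqrt{p(z)}$.

One Grover iteration flips the sign of the accepting states, applies $U^{-1}$, flips the sign of the all-zero work state, and applies $U$. After $U$ and $j$ iterations, the acceptance probability is $\sin^2((2j+1)\varphi)$, which is zero if $p(z)=0$. Let $J$ be the least power of two with $J\ge1/\sqrt\varepsilon$. Prepare $j$ uniformly in $\{0,\dots,J-1\}$, lay out $J-1$ iterations, and enable the sign flips in the first $j$ of them only. If $p(z)\ge\varepsilon$, the acceptance probability is
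\[
\frac1J\sum_{j=0}^{J-1}\sin^2((2j+1)\varphi)=\frac12-\frac{\sin4J\varphi}{4J\sin2\varphi}\ge\frac14.\qedhere
\]
\end{proof}

\section{Random Elimination of Variables}\label{sec:elim}
We first generalize the problem so that an ordering may stop early, at a price that depends on the set of variables read so far.

\begin{definition}
An \emph{instance} on $m$ variables is a pair $(f,h)$ of arrays of words, where $f$ is indexed by $\bits^m$ and the \emph{exit cost} $h$ is indexed by the subsets of $[m]$. A \emph{solution} is a pair $(\pi,k)$ of an ordering and an integer $0\le k\le m$. Its value is
\[
\sum_{j=1}^k w_f(P_j(\pi),\pi[j])+h(P_k(\pi)).
\]
The minimum value of a solution is denoted by $\opt(f,h)$.
\end{definition}

For a family $\calF$ of subsets of $[m]$, the procedure $\Sweep_\calF(f,h)$ goes through the sets $S\in\calF$ in order of non-increasing size. For every $i\in S$, it performs the update
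\begin{equation}\label{eq:update}
h(S\setminus\{i\})\leftarrow\min\bigl\{h(S\setminus\{i\}),\ h(S)+w_f(S,i)\bigr\}.
\end{equation}
It returns the resulting exit cost. Entries never increase, so they remain words.

\begin{lemma}\label{lem:sweep}
Let $h'=\Sweep_\calF(f,h)$.
\begin{enumerate}
\item[(a)] $\opt(f,h')=\opt(f,h)$.
\item[(b)] Let $(\pi,k)$ be optimal for $(f,h)$, and let $k'\ge0$ be an integer such that $P_j(\pi)\in\calF$ whenever $k'<j\le k$. Then $(\pi,\min\{k,k'\})$ is optimal for $(f,h')$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) An update increases the value of no solution. Suppose that~\eqref{eq:update} decreases the value of $(\pi,k)$. Then $P_k(\pi)=S\setminus\{i\}$, and the new value equals the old value of $(\pi',k+1)$, where $\pi'$ begins with $\pi[1],\dots,\pi[k],i$. Thus no update changes the optimum.

(b) If $k'\ge k$, this follows from (a) and $h'\le h$. Otherwise, let $k'<j\le k$. The entry of $P_j(\pi)$ already has its final value when that set is processed, so
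\[
h'(P_{j-1}(\pi))\le h'(P_j(\pi))+w_f(P_j(\pi),\pi[j]).
\]
Summing over $j$ shows that the value of $(\pi,k')$ under $h'$ is at most the value of $(\pi,k)$ under $h$. Now apply (a).
\end{proof}

Call $\calF$ \emph{accessible} if $[m]\in\calF$ and every other member of $\calF$ has a superset in $\calF$ with exactly one more element. Put $\vol(\calF)=\sum_{S\in\calF}2^{|S|}$.

\begin{lemma}\label{lem:circuit}
For a fixed accessible family $\calF$, a reversible circuit with $O^*(\vol(\calF))$ gates on $O^*(2^m)$ bits computes $\Sweep_\calF(f,h)$.
\end{lemma}
\begin{proof}
Give each member other than $[m]$ one parent in $\calF$ with one more element. Traverse the resulting tree depth first, starting from the $[m]$-table $f$. At a node $S$ we hold an $S$-table. For each $i\in S$ in turn, do the following.
\begin{enumerate}
\item Apply Lemma~\ref{lem:fold} with zeroed output registers.
\item Copy $w_f(S,i)$ to a register reserved for $(S,i)$.
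\item If $S\setminus\{i\}$ is a child of $S$, visit it with the new table.
\item Apply the folding circuit again to erase its output.
\end{enumerate}
The traversal uses $O^*(\vol(\calF))$ gates. At most one table of each size is present at a time, so the tables occupy fewer than $2^{m+1}$ words. The numbers $w_f(S,i)$ occupy at most $m2^m$ words.

Now perform the at most $m|\calF|\le m2^m$ updates~\eqref{eq:update}, giving each update fresh work bits and a fresh output word. All positions accessed depend only on $\calF$.
\end{proof}

For example, let $2/3\le\beta\le1$. The family $\calU_\beta=\{S\subseteq[m]:|S|\ge\beta m\}$ is accessible, and
\begin{equation}\label{eq:volU}
\vol(\calU_\beta)=\sum_{k\ge\beta m}\binom mk2^k\le(m+1)2^{\psi(\beta)m}.
\end{equation}

The next lemma eliminates the variables outside a set $A$.

\begin{lemma}[Elimination]\label{lem:elim}
Let $g$ be an $A$-table of $f$, and let $h_A$ be the restriction of $h$ to the subsets of $A$. Then $\opt(g,h_A)\ge\opt(f,h)$. Equality holds if $(f,h)$ has an optimal solution $(\pi,k)$ with $P_k(\pi)\subseteq A$.
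\end{lemma}
\begin{proof}
The value of $(\pi,k)$ depends only on the first $k$ entries of $\pi$. By Lemma~\ref{lem:table}, $\opt(g,h_A)$ is therefore the minimum value among the solutions of $(f,h)$ with $P_k(\pi)\subseteq A$.
\end{proof}

\subsection{Simple Case}
This subsection only illustrates the recursion and is not used later. Take $\beta=0.86$ and $\delta=0.005$, and ignore rounding. After a sweep over $\calU_\beta$, some optimal solution $(\pi,k)$ has $k\le\beta m$. A random set of $\delta m$ variables avoids $P_k(\pi)$ with probability at least $(1-\beta-\delta)^{\delta m}$. In that event, Lemma~\ref{lem:elim} eliminates these variables without changing the optimum. Amplitude amplification leads, up to polynomial factors, to
\[
T(m)\le2^{\psi(0.86)m}+0.135^{-\delta m/2}\bigl(2^m+T((1-\delta)m)\bigr).
\]
Both $\psi(0.86)$ and $\frac12\log(1/0.135)$ are less than $1.445$, which corresponds to a base below $2.73$. We do better by inserting a second sweep, which depends on the random set, before the elimination.

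\subsection{General Case}
The parameters of the second sweep describe a polygonal path. A point $(p,q)$ on the path stands for a prefix set that contains a fraction $p$ of the retained variables and a fraction $q$ of the eliminated ones.

\begin{definition}\label{def:profile}
Consider rational constants $\theta\in(0,1)$, $\sigma$, $\eta$, and
\[
\tfrac23\le p_0<p_1<\dots<p_{r+1}=1,\qquad 0=q_0<q_1<\dots<q_{r+1}=1.
\]
Put $\alpha=\theta p_0$ and $\beta=\theta p_r+(1-\theta)q_r$. For $j\in[r+1]$, put
\begin{gather*}
u_j=\theta(p_j-p_{j-1}),\qquad v_j=(1-\theta)(q_j-q_{j-1}),\\
\phi_j(z)=\theta\,\psi\bigl((1-z)p_{j-1}+zp_j\bigr)+(1-\theta)\,\psi\bigl((1-z)q_{j-1}+zq_j\bigr).
\end{gather*}
The constants form a \emph{profile} if
\begin{enumerate}
\item[(P1)] $\beta\ge2/3$;
\item[(P2)] $\sigma\ge\theta+(1-\theta)\log3$;
\item[(P3)] $\phi_j(z)\le\sigma$ for all $j\in[r]$ and $z\in[0,1]$;
\item[(P4)] $2\eta\ge\Ent(\theta)-\sum_{j=1}^{r+1}E(u_j,v_j)$.
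\end{enumerate}
\end{definition}

Fix a profile. Let $N$ be a common denominator of $\theta$, $\sigma$, $\alpha$ and all $u_j,v_j$, and let $m$ be a positive multiple of $N$. For $A\subseteq[m]$ with $|A|=\theta m$, let $\calF_A$ consist of the sets $S\subseteq[m]$ for which $s=|S\cap A|$ and $t=|S\setminus A|$ satisfy
\begin{equation}\label{eq:family}
s\ge\frac{2\theta m}3\qquad\text{and}\qquad\binom{\theta m}{s}\binom{(1-\theta)m}{t}2^{s+t}\le2^{\sigma m}.
\end{equation}

\begin{lemma}\label{lem:family}
The family $\calF_A$ is accessible, and $\vol(\calF_A)\le(m+1)^22^{\sigma m}$.
\end{lemma}
\begin{proof}
The product in~\eqref{eq:family} is exactly the contribution of the pair $(s,t)$ to the volume. This gives the volume bound.

If $S\supseteq A$, the product is at most $2^{\theta m}3^{(1-\theta)m}$. So every superset of $A$ lies in $\calF_A$ by (P2). If $S\in\calF_A$ and $S\not\supseteq A$, add an element of $A$ to $S$. This multiplies the product by $2(\theta m-s)/(s+1)$, which is at most $1$ because $s\ge2\theta m/3$. Hence the enlarged set is in $\calF_A$.
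\end{proof}

Say that $A$ \emph{fits} an ordering $\pi$ if $P_{\alpha m}(\pi)\subseteq A$ and $P_k(\pi)\in\calF_A$ for all $k$ with $\alpha m<k\le\beta m$.

\begin{lemma}\label{lem:fit}
For every ordering $\pi$, a uniformly random subset of $[m]$ of size $\theta m$ fits $\pi$ with probability at least $(m+1)^{-2r-2}\,2^{-2\eta m}$.
\end{lemma}
\begin{proof}
Encode $A$ by the string whose $k$-th letter is $\mathtt a$ if $\pi[k]\in A$ and $\mathtt b$ otherwise. Consider the strings that start with $\alpha m$ letters $\mathtt a$ and continue with blocks $1,\dots,r+1$, where block $j$ has $u_jm$ letters $\mathtt a$ and $v_jm$ letters $\mathtt b$. Such a string has $\theta m$ letters $\mathtt a$ in total, and block $r$ ends at position $\beta m$.

In block $j$, give $\mathtt a$ the weight $v_j$ and $\mathtt b$ the weight $-u_j$, so that the total weight is zero. Call the block \emph{good} if all its prefixes have non-negative weight. As in the cycle lemma~\cite{DM47}, every arrangement of the block has a good cyclic shift: start just after a prefix of minimum weight. Each good arrangement is a shift of at most $m$ arrangements. By~\eqref{eq:binom}, the number of good arrangements of block $j$ is thus at least
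\[
\frac1m\binom{(u_j+v_j)m}{u_jm}\ge\frac{2^{E(u_j,v_j)m}}{(m+1)^2}.
\]
Multiply over $j$ and divide by $\binom m{\theta m}\le2^{\Ent(\theta)m}$. By (P4), the strings in which all blocks are good have at least the probability claimed.

It remains to show that each such string encodes a set $A$ that fits $\pi$. Clearly $P_{\alpha m}(\pi)\subseteq A$. Let $\alpha m<k\le\beta m$, so that position $k$ lies in a block $j\le r$. Define $z\in[0,1]$ so that this block contains $zv_jm$ letters $\mathtt b$ up to and including position $k$. Since the block is good, it contains at least $zu_jm$ letters $\mathtt a$ up to that position. With $p=(1-z)p_{j-1}+zp_j$ and $q=(1-z)q_{j-1}+zq_j$, this means that
\[
s=|P_k(\pi)\cap A|\ge p\,\theta m,\qquad t=|P_k(\pi)\setminus A|=q\,(1-\theta)m.
\]
Since $p\ge2/3$, the first condition in~\eqref{eq:family} holds, and $\psi(s/(\theta m))\le\psi(p)$. Therefore
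\[
\binom{\theta m}{s}\binom{(1-\theta)m}{t}2^{s+t}\le2^{\theta m\psi(p)+(1-\theta)m\psi(q)}=2^{\phi_j(z)m}\le2^{\sigma m}
\]
by (P3). Hence $P_k(\pi)\in\calF_A$.
\end{proof}

The profile that we use has $r=6$. It is listed and verified in Appendix~\ref{app:num}.

\begin{lemma}\label{lem:num}
There is a profile with $\theta=5/6$, $\sigma=6.923/6$, $\eta=1.3792/6$ and $\psi(\beta)<1.383$.
\end{lemma}

\section{Quantum Algorithm with Composition}\label{sec:comp}
\subsection{Composition Lemma}
We work with a decision problem with one-sided error.

\begin{definition}
A \emph{$\lambda$-tester} is a uniform family of circuits, one for each number $m$ of variables and each word length $\ell>m$, with $O^*(2^{\lambda m})$ gates on $O^*(2^m)$ qubits. Its input is an instance $(f,h)$ and a word $\tau$. It never accepts if $\opt(f,h)>\tau$, and it accepts with probability at least $1/4$ if $\opt(f,h)\le\tau$.
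\end{definition}

The starting point is the classical dynamic program.

\begin{lemma}[Base]\label{lem:base}
There is a $(\log3)$-tester.
\end{lemma}
\begin{proof}
The family of all subsets of $[m]$ is accessible and has volume $3^m$. Sweep over it using Lemma~\ref{lem:circuit}. By Lemma~\ref{lem:sweep} with $k'=0$, the resulting exit cost of $\emptyset$ equals $\opt(f,h)$. Compare it with $\tau$.
\end{proof}

\begin{lemma}[Composition]\label{lem:comp}
Fix a profile. If there is a $\lambda$-tester, then there is a $\lambda'$-tester with
\[
\lambda'=\max\{\psi(\beta),\ \eta+\sigma,\ \eta+\theta\lambda\}.
\]
\end{lemma}
\begin{proof}
We may assume that $m$ is a positive multiple of $N$. Otherwise, add at most $N$ variables on which $f$ does not depend, give exit cost $2^\ell-1$ to every set containing a new variable, and lengthen the words by $N$ bits. Solutions that avoid the new variables keep their values. The others have value at least $2^\ell-1\ge h(\emptyset)\ge\opt(f,h)$. So the optimum is unchanged, and the bounds change by constant factors.

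Let $\Gamma$ be the given tester, and put $\varepsilon=\frac18(m+1)^{-2r-2}2^{-2\eta m}$. The new tester is the following.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Algorithm} $\mathsf{Test}_\Gamma(f,h,\tau)$
\begin{enumerate}
\item Compute $h'=\Sweep_{\calU_\beta}(f,h)$.
\item Apply Lemma~\ref{lem:aa}, with parameter $\varepsilon$, to the following trial on input $(f,h',\tau)$.
\begin{enumerate}
\item[(a)] Choose a random set $A\subseteq[m]$ of size $\theta m$.
\item[(b)] Compute $h''=\Sweep_{\calF_A}(f,h')$.
\item[(c)] Compute an $A$-table $g$ of $f$.
\item[(d)] Run $\Gamma$ on $(g,h''_A,\tau)$, and accept if it accepts.
\end{enumerate}
\end{enumerate}
\end{minipage}}
\end{center}

\emph{Implementation.} Let $K=\binom m{\theta m}$. In step 2(a), apply Hadamard gates to $\lceil\log K\rceil$ qubits, reduce the resulting integer modulo $K$, and compute the subset with that lexicographic rank. This takes polynomially many gates, and each subset has probability at least $1/(2K)$.

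The set $A$ is now in superposition, whereas Lemmas~\ref{lem:fold} and~\ref{lem:circuit} require fixed sets. We therefore rename the variables before step 2(b). Sort a copy of the characteristic vector of $A$, ones first, by a fixed sequence of $O(m^2)$ compare--exchange operations. Whenever two coordinates are exchanged, exchange the corresponding variables in working copies of $f$ and $h'$. For each comparator, this is a fixed list of swaps of array entries, controlled by one bit. The renaming takes $O^*(2^m)$ gates and preserves the optimum. It turns $A$ into $[\theta m]$ and $\calF_A$ into the fixed family $\calF_{[\theta m]}$. Step 2(b) is then the circuit of Lemma~\ref{lem:circuit}, and step 2(c) consists of $(1-\theta)m$ folds. The entries of $h''_A$ sit at fixed positions.

\emph{Correctness.} Steps 2(b)--(d) do not alter the random bits. So the acceptance probability of the trial is the average, over $A$, of the acceptance probability of $\Gamma$ on the classical input $(g,h''_A,\tau)$. By Lemmas~\ref{lem:sweep}(a) and~\ref{lem:elim}, every $A$ satisfies
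\begin{equation}\label{eq:sound}
\opt(g,h''_A)\ge\opt(f,h'')=\opt(f,h).
\end{equation}
If $\opt(f,h)>\tau$, the trial therefore never accepts, and neither does $\mathsf{Test}_\Gamma$.

Suppose that $\opt(f,h)\le\tau$. By Lemma~\ref{lem:sweep}(b) with $k'=\beta m$, the instance $(f,h')$ has an optimal solution $(\pi,k)$ with $k\le\beta m$. Fix one; it does not depend on $A$. If $A$ fits $\pi$, then Lemma~\ref{lem:sweep}(b) with $k'=\alpha m$ shows that $(\pi,\min\{k,\alpha m\})$ is optimal for $(f,h'')$. Its prefix set is contained in $A$, so Lemma~\ref{lem:elim} gives equality in~\eqref{eq:sound}. Then $\Gamma$ accepts with probability at least $1/4$. By Lemma~\ref{lem:fit}, and allowing the factor $1/2$ lost in sampling $A$, the trial accepts with probability at least $\varepsilon$. Hence $\mathsf{Test}_\Gamma$ accepts with probability at least $1/4$.

\emph{Complexity.} Step 1 uses $O^*(2^{\psi(\beta)m})$ gates by (P1), \eqref{eq:volU} and Lemma~\ref{lem:circuit}. By Lemmas~\ref{lem:circuit} and~\ref{lem:family}, one trial uses $O^*(2^m+2^{\sigma m}+2^{\lambda\theta m})$ gates on $O^*(2^m)$ qubits. Here $\sigma\ge1$ by (P2). By Lemma~\ref{lem:aa}, the total number of gates is
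\[
O^*\Bigl(2^{\psi(\beta)m}+2^{\eta m}\bigl(2^{\sigma m}+2^{\lambda\theta m}\bigr)\Bigr)=O^*(2^{\lambda'm}),
\]
and the number of qubits is $O^*(2^m)$.
\end{proof}

\subsection{The Final Algorithm}
\begin{proof}[Proof of Theorem~\ref{th:main}]
Start with Lemma~\ref{lem:base} and apply Lemma~\ref{lem:comp} repeatedly with the profile of Lemma~\ref{lem:num}. Since $\eta+\sigma=1.3837>\psi(\beta)$, this gives $\lambda_d$-testers with
\[
\lambda_0=\log3<1.585,\qquad\lambda_{d+1}=\max\Bigl\{1.3837,\ \frac{1.3792+5\lambda_d}{6}\Bigr\}.
\]
By induction, $\lambda_d\le\max\{1.3837,\ 1.3792+0.206\,(5/6)^d\}$. As $(5/6)^{22}<0.02$, we have $\lambda_{22}=1.3837$. The number of compositions is constant, so the hidden factors remain polynomial.

Now let $f\colon\bits^n\to\bits$ be the input, and take $\ell=n+1$. For $S\subseteq[n]$, define
\[
\topc(S)=\min_{\pi\,:\,P_{|S|}(\pi)=S}\ \sum_{j=1}^{|S|}w_f(P_j(\pi),\pi[j]).
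\]
The $j$-th term is at most $2^{j-1}$, so $\topc(S)<2^n$. Consequently $\topc(S)=\opt(f,h)$, where $h$ is $0$ on $S$ and $2^n$ on every other set. We compute this number by binary search on $\tau$. For each threshold, we run the tester $Cn^2$ times, where $C$ is a constant, and answer yes if some run accepts. Each answer is wrong with probability at most $(3/4)^{Cn^2}$.

By Lemma~\ref{lem:width}, $\topc([n])$ is the minimum OBDD size. For non-empty $S$, we have
\[
\topc(S)=\min_{i\in S}\bigl(\topc(S\setminus\{i\})+w_f(S,i)\bigr).
\]
Start with $S=[n]$. Evaluate the terms on the right, computing $w_f(S,i)$ by folding in $O^*(2^n)$ time. Put an index $i$ with the smallest computed term at position $|S|$, remove it from $S$, and repeat. The result is always an ordering, and it is optimal if all threshold answers were correct. There are $O(n^3)$ such answers, so for large enough $C$ the failure probability is at most $2^{-n^2}$.

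Finally, build the reduced OBDD for this ordering classically, by reducing the complete decision tree of $f$~\cite{Bry86}. This takes $O^*(2^n)$ time and space. Altogether, the algorithm uses $O^*(2^n)$ space and $O^*(2^{1.3837n})$ time. The time is $O(2.61^n)$ because $\log2.61>1.384$.
\end{proof}

\begin{remark}\label{rem:zdd}
For zero-suppressed BDDs~\cite{Min93}, Lemma~\ref{lem:width} holds with a different $w_f(S,i)$: it counts the subfunctions $f|_a$, $a\in\bits^{S\setminus\{i\}}$, whose restriction to $x_i=1$ is not identically zero~\cite[Chapter 8]{Weg00}. Require in addition that a table have entry $0$ exactly at the identically zero subfunctions. Folding maintains this by giving the number $0$ to the pair $(0,0)$ and positive numbers to all other pairs. It now counts the distinct pairs whose second entry is non-zero. In Lemma~\ref{lem:table}, $g|_a$ is identically zero exactly when $f|_a$ is, so that lemma still holds. The remaining proofs are unchanged, and Theorem~\ref{th:main} follows for these diagrams too.
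\end{remark}

\section{Conclusion}\label{sec:concl}
An optimal OBDD ordering can be found from a truth table, with exponentially small error probability, in $O(2.61^n)$ quantum time and $O^*(2^n)$ space without QRAM.

We do not claim that the base $2.61$ is optimal, even for this method. One could vary the profile from level to level, preprocess the short prefixes as well, or let consecutive elimination steps overlap. A natural benchmark is $\max_k2^k\binom nk^{1/2}=O^*(5^{n/2})$, the cost of one quantum search over the most expensive layer of the dynamic program. How close to the base $\sqrt5\approx2.236$ can one get? It is also open whether comparable time bounds are possible with much less than $2^n$ working space when the truth table is supplied by an oracle.

\appendix
\section{Numerical Data}\label{app:num}
\begin{proof}[Proof of Lemma~\ref{lem:num}]
Take $\theta=5/6$, $r=6$, and the points $(p_j,q_j)$ of Table~\ref{tab:obdd}. Then $\beta=0.8935$ and $\psi(\beta)=1.3827\ldots<1.383$. In particular, (P1) holds. Condition (P2) reads $6.923\ge5+\log3$, which is true.

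Each $\phi_j$ is concave and so lies below its tangent at $z=1/2$. Hence, for \emph{all} $z\in[0,1]$,
\begin{equation}\label{eq:tangent}
\phi_j(z)\le M_j:=\phi_j(\tfrac12)+\tfrac12\bigl|\phi_j'(\tfrac12)\bigr|.
\end{equation}
If $(\bar p_j,\bar q_j)$ is the midpoint of the $j$-th segment, then
\[
\phi_j(\tfrac12)=\theta\psi(\bar p_j)+(1-\theta)\psi(\bar q_j),\qquad
\phi_j'(\tfrac12)=u_j\psi'(\bar p_j)+v_j\psi'(\bar q_j).
\]
The table shows that $6M_j<6.923$ for every $j\in[6]$. This proves (P3).

The last column of the table sums to $1.14177$, and $6\Ent(5/6)=6\log6-5\log5<3.90014$. Therefore
\[
6\Bigl(\Ent(\theta)-\sum_{j=1}^7E(u_j,v_j)\Bigr)<2.75837<2.7584=12\eta,
\]
which is (P4).
\end{proof}

\begin{table}[ht]
\centering
\begin{tabular}{|c|cc|ccc|c|}\hline
$j$&$p_j$&$q_j$&$6\phi_j(\frac12)$&$6\phi_j'(\frac12)$&$6M_j\le$&$6E(u_j,v_j)\ge$\\\hline
0&0.896&0&&&&\\
1&0.920&0.040&6.91699&$-0.01177$&6.9229&0.12980\\
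2&0.940&0.100&6.91554&$+0.01073$&6.9210&0.15270\\
3&0.956&0.168&6.91647&$-0.00400$&6.9185&0.14729\\
4&0.968&0.244&6.91500&$+0.00422$&6.9172&0.13463\\
5&0.978&0.334&6.91701&$-0.00168$&6.9179&0.13164\\
6&0.985&0.436&6.91866&$+0.00540$&6.9214&0.11231\\
7&1&1&&&&0.33340\\\hline
\end{tabular}
\caption{The profile for OBDDs, with $\theta=5/6$. The coordinates are exact, and the next two columns are rounded to five decimals.}\label{tab:obdd}
\end{table}

\section{Hypercube Path}\label{app:cube}
\begin{proof}[Proof of Theorem~\ref{th:cube}]
Let $w(S,i)=0$ if the edge from $S\setminus\{i\}$ to $S$ is present, and $w(S,i)=1$ otherwise. Use $w$ in place of $w_f$, and let $h$ be $0$ on $[n]$ and $1$ elsewhere. A path exists exactly when the optimum is $0$.

We repeat the construction, counting queries only. Exit costs are stored explicitly. Lemma~\ref{lem:sweep} holds for arbitrary non-negative weights. Lemma~\ref{lem:elim} holds with the restriction of $w$ to the subsets of $A$ in place of $g$. Padding, with weight $0$ on the new edges, needs no queries, and neither do renaming and restriction. A query to a subinstance is simulated by $O(1)$ queries to its parent. A sweep over any family $\calF$ takes $O(m|\calF|)$ queries, so accessibility and (P2) are not needed. The base tester has query exponent $1$.

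Delete the factor $2^{s+t}$ from~\eqref{eq:family}, and replace $\psi$ by $\Ent$ throughout. Then $|\calF_A|\le(m+1)^22^{\sigma m}$ and $|\calU_\beta|\le(m+1)2^{\Ent(\beta)m}$. Since $\Ent$ is also decreasing on $[2/3,1]$, the proof of Lemma~\ref{lem:fit} is unchanged. Under (P1), (P3) and (P4), the proof of Lemma~\ref{lem:comp} thus turns query exponent $\lambda$ into
\[
\max\{\Ent(\beta),\ \eta+\sigma,\ \eta+\theta\lambda\}.
\]

Take $\theta=3/5$, $r=5$, $\sigma=2.448/5$, $\eta=1.616/5$, and the points of Table~\ref{tab:cube}. Then $\beta=0.7508$, so (P1) holds and $\Ent(\beta)<\Ent(3/4)<0.8113$. Condition (P3) follows from~\eqref{eq:tangent} and the table. The last column sums to $1.62289$, and $5\Ent(3/5)<4.85476$. The difference is less than $3.232=10\eta$, which gives (P4).

Since $\eta+\sigma=0.8128$ and $\eta/(1-\theta)=0.808$, the exponent after $d$ compositions is at most $\max\{0.8128,\ 0.808+0.192\,(3/5)^d\}$. For $d=8$, this equals $0.8128<\log1.76$. Four independent runs of the tester reduce its one-sided error below $1/3$.
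\end{proof}

\begin{table}[ht]
\centering
\begin{tabular}{|c|cc|ccc|c|}\hline
$j$&$p_j$&$q_j$&$5\phi_j(\frac12)$&$5\phi_j'(\frac12)$&$5M_j\le$&$5E(u_j,v_j)\ge$\\\hline
0&0.764&0&&&&\\
1&0.840&0.040&2.43661&$-0.01095$&2.4421&0.25451\\
2&0.900&0.110&2.44094&$+0.01378$&2.4479&0.31638\\
3&0.940&0.196&2.44113&$+0.00181$&2.4421&0.28528\\
4&0.964&0.294&2.44003&$+0.00793$&2.4441&0.22499\\
5&0.978&0.410&2.43974&$-0.00849$&2.4440&0.16933\\
6&1&1&&&&0.37240\\\hline
\end{tabular}
\caption{The parameters for Hypercube Path, with $\theta=3/5$ and $\Ent$ in place of $\psi$. Rounding is as in Table~\ref{tab:obdd}.}\label{tab:cube}
\end{table}

\end{document}
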